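# Small-Noise Exponents of the Information Matrix in Gaussian Belief Propagation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a linear Gaussian network, the information matrices of Gaussian belief propagation (BP) converge to a unique limit. We ask how the covariances computed from this limit behave as the noise level $\sigma$ tends to zero. The exact posterior variance approaches its noiseless value like $\sigma^2$. We show that the total variance reported by BP does so like $\sigma^\alpha$, where $\alpha=2$ or $\alpha=12/m$ for an integer $m\ge8$, and that all these values occur. The asymptotic convergence rate of the recursion stays bounded away from one exactly when $\alpha=2$. As a consequence, we determine all Novikov–Shubin invariants of matrices over free groups.

## 1. Introduction

Gaussian BP gives every node of a sensing network an estimate of its own unknown vector and a covariance for that estimate. On a graph with loops the estimates are exact whenever they converge, but the covariances are generally not [3, 4]. For vector variables and factors of any order, Du, Ma, Wu, Kar and Moura [1, 2] proved that the message information matrices converge to a unique limit, which does not depend on the observations.

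Their analysis keeps the noise fixed. It leaves open how much the reported uncertainty falls when the sensors are improved, and whether the recursion stays fast. In this paper we answer both questions. Whatever the graph, dimensions and coefficients, the exponent of the total reported variance is one of
$$2,\quad \tfrac32,\ \tfrac43,\ \tfrac65,\ \tfrac{12}{11},\ 1,\ \tfrac{12}{13},\ \tfrac67,\ \dots$$
Every exponent other than $2$ comes with a polynomial slowdown.

The BP covariances are Green functions on the universal covering tree (see [3, 5]), so an exponent below $2$ is a Novikov–Shubin invariant over a free group [6]. Sauer [7] proved that these invariants are positive and rational; see also [8]. To our knowledge, it was not known which rationals occur.

Note that related exponents have been studied for matrix semicircular operators. Under a flatness assumption, only square-root and cube-root singularities appear [9], and the expansion in our Lemma 3 is modelled on that analysis. For centered semicircles, the singularity at the origin is studied by Krüger and Renfrew [10] and by Kargin [11]. The present problem has no flatness, and singular blocks of different types can interact. We control the interaction by combining uniqueness of the fixed point with conjugation of Puiseux series.

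## 2. Computation Model

On a finite factor graph, sensor $n$ observes
$$\mathbf y_n=\sum_i A_{ni}\mathbf x_i+\sigma\mathbf z_n,$$
where $\mathbf x_i\sim\mathcal N(0,W_i)$ and $\mathbf z_n\sim\mathcal N(0,R_n)$ are independent. The blocks $A_{ni}$ are arbitrary and not all zero. The model of [1] is the case of one sensor per node and blocks of full column rank. After whitening, $W_i=I$ and $R_n=I$. The information recursion and the belief covariance are
$$J_{n\to i}\leftarrow A_{ni}^*\Big[\sigma^2I+\sum_{j\ne i}A_{nj}\Big(I+\sum_{k\ne n}J_{k\to j}\Big)^{-1}A_{nj}^*\Big]^{-1}A_{ni},\qquad P_i=\Big(I+\sum_nJ_{n\to i}\Big)^{-1}.\tag{1}$$
At the fixed point, define
$$\Delta(\sigma)=\sum_i\operatorname{tr}P_i(\sigma)-\lim_{\sigma'\downarrow0}\sum_i\operatorname{tr}P_i(\sigma').$$

We use a symmetric form of (1). Let $u,v,w$ be nodes of either kind, and put $A_{in}=A_{ni}^*$. Given matrices $\eta_u\succ0$, consider
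$$G_{u\to v}^{-1}=\eta_u+\sum_{w\ne v}A_{uw}G_{w\to u}A_{wu},\qquad G_u^{-1}=\eta_u+\sum_wA_{uw}G_{w\to u}A_{wu}.\tag{2}$$
For $\eta_u=\sigma I$ this gives the fixed point of (1), with $J_{n\to i}=A_{ni}^*G_{n\to i}A_{ni}/\sigma$ and $P_i=\sigma G_i$. We allow complex blocks and parallel edges; "$w\ne v$" then omits only the edge in question.

Let $F$ be the free group with one generator $g_e$ per edge, acting on $\ell^2(F)$. Put
$$\mathcal A=\sum_eA_e\otimes g_e,\qquad H=\begin{pmatrix}0&\mathcal A^*\\ \mathcal A&0\end{pmatrix},\qquad \mathcal G=(H-\mathrm i\eta)^{-1}.$$
The operator $H$ acts on a disjoint union of universal covering trees. Write $\mathbb E$ for the coefficient of the identity of $F$, and $\tau=\operatorname{tr}\mathbb E$. Constants in $\lesssim$ and $\asymp$ do not depend on the small parameter, and matrices are compared in the semidefinite order.

**Property 1.**

*P 1.1: System (2) has exactly one solution whose messages have positive definite Hermitian parts.*

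*P 1.2: The diagonal blocks of $\mathcal G$ are $\mathrm iG_u$. The root block of the resolvent on the half-tree at $u$, away from $v$, is $\mathrm iG_{u\to v}$.*

*P 1.3: For $e=(n,i)$, let $Z_e$ be the $(i,n)$ block of $\mathcal G$ along $e$. The opposite block is $Z_e^*$, the eigenvalues of $Z_eA_e$ lie in $[0,1)$, and*
$$\sum_{e\ni i}Z_eA_e=I-G_i\eta_i,\qquad\sum_{e\ni n}A_eZ_e=I-\eta_nG_n,\tag{3}$$
$$(I-Z_eA_e)G_{i\to n}=G_i,\qquad(I-Z_eA_e)Z_e=G_iA_e^*G_n,\tag{4}$$
$$Z_eA_{e'}G_jA_{e'}^*Z_e^*\preceq G_i\quad\text{for every }e'=(n,j).\tag{5}$$
*The same holds with variables and sensors exchanged.*

*Proof.* Helton, Rashid Far and Speicher [12] show that $G^{-1}=\eta+\Phi(G)$ has exactly one solution with positive real part when $\Phi$ is a positive linear map. This is P 1.1. By Schur complements the half-tree resolvents satisfy (2), which gives P 1.2.

The Schur complement onto one edge gives (4) and
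$$Z_e=G_iA_e^*G_{n\to i}=G_{i\to n}A_e^*G_n.$$
This implies (3), and shows that $Z_eA_e$ is self-adjoint for the inner product $G_i^{-1}$, with spectrum in $[0,1)$. That proves (5) for $e'=e$. For $e'\ne e$, use $A_{e'}G_jA_{e'}^*\preceq G_{n\to i}^{-1}$ and $Z_eG_{n\to i}^{-1}Z_e^*=Z_eA_eG_i\preceq G_i$. ∎

By P 1.1 the solution is semialgebraic in $\eta$, so along a semialgebraic curve it has convergent Puiseux expansions. Define
$$\mathcal E(T)=\tau\big(T^*T(I+T^*T)^{-1}\big).$$
Let $\mu$ be the distribution under $\tau$ of the nonzero singular values of $\mathcal A$, and let $\mathcal A^+$ be the pseudoinverse. By P 1.2,
$$\Delta(\sigma)=\int\frac{\sigma^2\,d\mu(t)}{\sigma^2+t^2}=\mathcal E(\sigma\mathcal A^+)\sim c\,\sigma^\alpha\tag{6}$$
for some $c>0$ and some rational $\alpha\in(0,2]$.

## 3. Exponents of the Information Matrices

We first reduce to a network with two nodes. Linnell [13] proved that the division closure of $\mathbb C[F]$ among the affiliated operators is a skew field. It is closed under adjoints, so a rank factorization shows that it contains the entries of $\mathcal A^+$.

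Each of its elements has the form $a^*L^{-1}b$, where $a,b$ are constant vectors and $L=A_0\otimes1+\sum_eA_e\otimes g_e$ is square and injective [13, 14]. Multiplying $L$ by a new generator removes the constant term without changing the singular values of $a^*L^{-1}b$. We therefore fix a square injective pencil
$$L=\sum_eA_e\otimes g_e .$$
We regard it as a network with one variable node $X$ and one sensor node $Y$, joined by parallel edges.

The function $t\mapsto\mathcal E(t\,a^*L^{-1}b)$ is semialgebraic. Indeed, it is the limit of $\operatorname{tr}\eta_XG_X$ as $\eta_X\downarrow t^2aa^*$ and $\eta_Y\downarrow bb^*$. Hence there is a rational $s(a,b)\ge1$ with
$$\mathcal E(t\,a^*L^{-1}b)\asymp t^{2/s(a,b)}\qquad(t\downarrow0),$$
unless $a^*L^{-1}b=0$, in which case we put $s(a,b)=-\infty$.

The singular value inequalities of [15] give $\mathcal E(T+T')\lesssim\mathcal E(T)+\mathcal E(T')$. They also show that $\mathcal E$ of a matrix is comparable to the sum of $\mathcal E$ over its entries. Thus the exponent $s$ of a sum is at most the larger of the two exponents. Since the entries of $L^{-1}$ span a finite-dimensional space, $s$ takes finitely many values. We will prove that they lie in $\frac16\mathbb Z$.

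Let $\varphi\downarrow0$ be a parameter. A matrix $\sum_k\varphi^{w_k}c_kc_k^*$, where $(c_k)$ is a constant basis, is called *monomial*, with *weights* $w_k$. We repeatedly use the fact that two flags have a common adapted basis. The first lemma shows that the leading exponents of the fixed point restrict all its later exponents.

**Lemma 1.** *Let each $\eta_u(\varphi)$ be monomial with rational weights. Then every $G_u$ and $G_{u\to v}$ is comparable to a monomial matrix. If the weights of all $\eta_u$ and $G_u$ lie in $\Gamma=\frac1N\mathbb Z$, then every exponent in the Puiseux expansion of $G_u$ lies in $\Gamma$.*

*Proof.* Let $G$ be one of these matrices. It is a diagonal block of $(\eta_X+L^*\eta_Y^{-1}L)^{-1}$, or of the analogue for $Y$, on a tree or half-tree. Therefore $G(2\varphi)\asymp G(\varphi)$.

The Puiseux vectors $\xi$ with $\xi^*G\xi=O(1)$ thus form a vector space invariant under $\varphi\mapsto2\varphi$. It contains all series of sufficiently high order. Distinct powers of $\varphi$ have distinct eigenvalues under this substitution, so the space contains every term of each of its members.

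The order of $c^*Gc$ defines a flag on constant vectors $c$. In an adapted basis, the diagonal monomial matrix with these orders has the same bounded vectors as $G$. Hence it is comparable to $G$.

Next we show that the message weights lie in $\Gamma$. By (4), the eigenvalues of $G_i$ relative to $G_{i\to n}$ are $1-\lambda$, where $\lambda$ runs over the eigenvalues of $Z_eA_e$. Either $1-\lambda\asymp1$, or $1-\lambda\asymp\lambda(1-\lambda)$, which is a nonzero eigenvalue of $G_iA_e^*G_nA_e$. A common adapted basis shows that the order of such an eigenvalue is a weight of $G_i$ plus a weight of $G_n$. So the weights of $G_{i\to n}$ lie in $\Gamma$, and likewise those of $G_{n\to i}$.

Write all entries as series in $\varphi^{1/(2NN')}$, and multiply this variable by a root of unity of order $2N'$. The coefficients of (2) are unchanged, so we obtain another solution. In an adapted basis each message is $D(C+o(1))D$, where $D=\operatorname{diag}(\varphi^{w_k/2})$ and $C\succ0$. The substitution changes $D$ only by signs, so the new messages have positive definite Hermitian parts for small $\varphi$. By P 1.1 the two solutions coincide. ∎

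A *weight function* is given by a basis $(a_k)$ and rational numbers $x_k$. Its value $x(a)$ at $a\ne0$ is the largest $x_k$ for which $a_k$ occurs in $a$. Given weight functions $x$ on $X$ and $y$ on $Y$, put
$$x^\sharp(b)=\max_{a\ne0}\,[s(a,b)-x(a)],\qquad y^\sharp(a)=\max_{b\ne0}\,[s(a,b)-y(b)].$$
These are again weight functions.

Let $\mathbf a$ and $\mathbf b$ have columns $\varphi^{x_k/2}a_k$ and $\varphi^{y_l/2}b_l$. Take $\eta_X=\mathbf a\mathbf a^*$, $\eta_Y=\mathbf b\mathbf b^*$ and $T=\mathbf a^*L^{-1}\mathbf b$. Then
$$p_X:=\mathbf a^*G_X\mathbf a=\mathbb E\,\frac{TT^*}{I+TT^*},\qquad p_Y:=\mathbf b^*G_Y\mathbf b=\mathbb E\,\frac{T^*T}{I+T^*T}.$$
Both have trace $\mathcal E(T)$. Comparing with the entries of $T$ gives
$$\mathcal E(T)\lesssim\varphi\iff x(a)+y(b)\ge s(a,b)\ \text{ for all }a,b\ne0.\tag{7}$$

**Definition 1.** The pair $(x,y)$ is *tight* if $y=x^\sharp$ and $x=y^\sharp$.

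**Lemma 2.** *The pair is tight if and only if $p_X\asymp\varphi I$ and $p_Y\asymp\varphi I$.*

*Proof.* Either condition implies that both sides of (7) hold, so assume this.

Suppose that $x(a)>y^\sharp(a)$. Write $\varphi^{x(a)/2}a=\mathbf a\xi$, so that $|\xi|\asymp1$. Jensen's inequality gives $\xi^*p_X\xi\lesssim\mathcal E(\xi^*T)=o(\varphi)$.

Conversely, suppose that $p_X\not\asymp\varphi I$. By Lemma 1 there are a constant vector $a$ and $\epsilon>0$ with $a^*G_Xa\lesssim\varphi^{1-x(a)+\epsilon}$. Add $\varphi^{x(a)-\epsilon}aa^*$ to $\eta_X$. This decreases $G_X$, so $\operatorname{tr}\eta_XG_X$ remains $O(\varphi)$. Comparing with entries again gives $x(a)-\epsilon\ge y^\sharp(a)$.

The argument for $Y$ is the same. ∎

Call $L$ *simple* if there is no subspace $0\ne U\subsetneq X$ with $\dim\sum_eA_eU=\dim U$. Constant changes of basis make any $L$ block triangular, with simple injective diagonal blocks. We now treat one such block.

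**Lemma 3.** *If $L$ is simple, the constant pair $(x,y)=(s_0,0)$ is tight for some $s_0\in\{1,\frac43,\frac32,2\}$.*

*Proof.* Take $\eta=\sigma I$. Since $L$ is square and injective, $\sigma G_X$ and $\sigma G_Y$ tend to zero.

*Step 1: there is only one scale.* Use Lemma 1, and let $U$ be the span of the directions in which $G_X$ has the largest order of magnitude. Put $V=\sum_eA_eU$, and let $\Pi_U,\Pi_V$ be the orthogonal projections. By (5), $(I-\Pi_U)Z_e\Pi_V\to0$. Then (3) gives
$$\dim V-\dim U=\sum_e\operatorname{tr}\big((I-\Pi_U)Z_e\Pi_VA_e\big)+o(1)=o(1).$$
So $U=X$. The adjoint pencil is also simple, and $\operatorname{tr}G_X=\operatorname{tr}G_Y$. Therefore
$$G_X\asymp\delta I,\qquad G_Y\asymp\delta I,\qquad\delta=\sigma^\beta .$$
Here $\beta\ge0$ by (4), and $\beta\le1$ by (6). By Lemma 2, $s_0=2/(1+\beta)$ gives a tight pair. It remains to show that $0<\beta<1$ forces $\beta\in\{\frac12,\frac13\}$.

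*Step 2: coordinates at the limit.* Since $\sigma\,\mathbb E[\mathcal G^*\mathcal G]=G_X\oplus G_Y$, we have $\|dZ_e/d\sigma\|\lesssim\delta/\sigma$. Hence $Z_e=Z_e^0+O(\delta)$. By (3) and (4), the matrices
$$E_{X,e}=Z_e^0A_e,\qquad E_{Y,e}=(A_eZ_e^0)^*$$
are idempotents that sum to $I$ at each node. Those at the same node therefore annihilate one another. Along each edge, $A_{uv}E_v=E_u^*A_{uv}$.

The *data* of a function $\psi$ on an edge $uv$ are $(\psi_u,\psi_v)$, taken modulo $\ker A_{vu}$ and $\ker A_{uv}$. For $f=(u\to v)$, with reverse $\bar f$, define
$$\Omega_f(\psi,\psi')=\psi_v^*A_{vu}\psi_u'-\psi_u^*A_{uv}\psi_v',\qquad U_f=\{\psi_u\in\ker E_u,\ \psi_v\in\operatorname{ran}E_v\}.$$
The data space is $U_f\oplus U_{\bar f}$. Both summands have dimension $\operatorname{rank}A_e$ and are maximal isotropic for $\Omega_f$. We identify $U_{\bar f}$ with the conjugate dual of $U_f$ by $\langle a,b\rangle=\Omega_f(a,b)$.

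Consider the equation $H\psi=z\psi$ at one vertex $v$, with edges $p,q,r,\dots$. Let $a_p\in U_{p\to v}$ be the incoming components and $b_p\in U_{v\to p}$ the outgoing ones. The incoming components determine $\psi_v=\sum_pE_{v,p}\psi_v$. Multiplying the equation by each $E_{v,p}^*$ shows that it is equivalent to
$$b=(S+zS')a,\qquad S_{pp}=0,$$
with constant matrices $S,S'$.

For solutions at $z$ and $z'$, Green's identity reads
$$\sum_p\Omega_{p\to v}(\psi,\psi')=(z'-\bar z)\psi_v^*\psi_v'.\tag{8}$$
It shows that $S$ is Hermitian and that $\langle a,S'a\rangle=|\psi_v|^2$.

Put $z=\mathrm i\sigma$. The data on $f$ of the $\ell^2$ solutions on the half-tree at $v$, away from $u$, form a space of dimension $\operatorname{rank}A_e$. Given $(c',c)\in U_f$, apply $\mathcal G$ to the sources $A_{uv}c$ at $u$ and $-A_{vu}c'$ at $v$, and then add $c'$ to the value at $u$. This is such a solution. Its data are $(c',c)+O(\delta)$, and
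$$\operatorname{Im}\psi_v^*A_{vu}\psi_u=(A_{uv}c)^*G_uA_{uv}c+(A_{vu}c')^*G_vA_{vu}c'+O(\delta^2).$$
So these solutions, written $\psi^a$ for $a\in U_f$, have data $a+M_fa$, where $M_f:U_f\to U_{\bar f}$. By (8),
$$M_f=O(\delta),\qquad\langle a,(\operatorname{Im}M_f)a\rangle=\sigma\|\psi^a\|^2\asymp\delta|a|^2 .$$
In particular $\mathsf M=\lim M/\delta$ exists and is invertible on $\bigoplus_fU_f$. Eliminating the other edges at $v$ gives
$$M_{p\to v}=\mathrm i\sigma S'_{pp}+\sum_qS_{pq}M_{v\to q}S_{qp}+\sum_{q,r}S_{pq}M_{v\to q}S_{qr}M_{v\to r}S_{rp}+O(\delta^3+\sigma\delta).\tag{9}$$

*Step 3: an approximate intertwiner.* Let $\chi$ be $+1$ on $X$ and $-1$ on $Y$. Put $\gamma=\sigma/\delta$ and $Q_f=\operatorname{Im}M_f/\delta$. Define a $Q_f$-self-adjoint contraction $h_f$ by
$$\langle a,Q_fh_fa\rangle=\gamma\,\langle\psi^a,\chi\psi^a\rangle .$$
The function $\chi\psi^a$ is a solution at $\bar z$. Summing (8) over the half-tree therefore gives $M^*=\chi M\chi$ and $\langle\chi a,(dM/d\sigma)a\rangle=\mathrm i\langle\chi\psi^a,\psi^a\rangle$. It follows that
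$$h=-2[\chi,M]^{-1}\sigma\frac{dM}{d\sigma}\ \longrightarrow\ -2\beta[\chi,\mathsf M]^{-1}\mathsf M.\tag{10}$$

For $f=(p\to v)$ and $f'=(v\to q)$ with $q\ne p$, let $K_{f'f}=S_{qp}+O(\delta)$ send $a$ to the $U_{f'}$-component of $\psi^a$. In $Q$-orthonormal bases,
$$\sum_{f'}K_{f'f}^*K_{f'f}=I+O(\gamma),\qquad\sum_{f'}K_{f'f}^*h_{f'}K_{f'f}=h_f+O(\gamma).$$
The form $\Omega_{\bar f}(\chi\,\cdot,\cdot)$ pairs the graphs of $M_{\bar f}$ and $M_f$, and this pairing is uniformly nondegenerate. By (8), $K_{\bar f\bar f'}$ is the adjoint of $K_{f'f}$ for these pairings. Transporting $Q_{\bar f}$ by them gives matrices $\omega_f\asymp I$ with $\sum_fK_{f'f}\omega_fK_{f'f}^*=\omega_{f'}+O(\gamma)$.

Expanding the square, as in the usual variance identity for completely positive maps, we obtain
$$\sum_{f,f'}\big\|(h_{f'}K_{f'f}-K_{f'f}h_f)\,\omega_f^{1/2}\big\|_F^2=O(\gamma).\tag{11}$$

*Step 4: either $\sigma\asymp\delta^2$ or $\sigma\lesssim\delta^3$.* Let $\mathcal K$ be the space of families with $N_{p\to v}=\sum_qS_{pq}N_{v\to q}S_{qp}$. It is closed under adjoints, and it contains $\mathsf M$ by (9). Let $\mathcal C$ be the algebra of families $\Theta_f\in\operatorname{End}U_f$ that intertwine all the $S_{qp}$. Then $\mathcal K$ is a $\mathcal C$-bimodule.

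At $\sigma=0$, the computation giving (11) has no error term. It shows that $(\operatorname{Im}\mathsf M)^{-1}N\in\mathcal C$ for every Hermitian $N\in\mathcal K$. Counting dimensions, $\mathcal K=\mathcal C\mathsf M=\mathsf M\mathcal C$.

Define
$$c(N,N',N'')=\sum_v\operatorname{tr}(NSN'SN''S),$$
where each family acts at $v$ as $\bigoplus_qN_{v\to q}$. Multiply (9) by $N_{v\to p}$, with $N\in\mathcal K$, and sum the traces. The linear terms cancel, leaving
$$\mathrm i\sigma\sum_{v,p}\operatorname{tr}(N_{v\to p}S'_{pp})+c(N,M,M)=O(\delta^3+\sigma\delta).\tag{12}$$
For $N=\operatorname{Im}\mathsf M$ the sum is positive, so $\sigma\lesssim\delta^2$.

Suppose that $\sigma=o(\delta^2)$. Then $c(N,\mathsf M,\mathsf M)=0$ for all $N\in\mathcal K$. Since $c(N,\Theta\mathsf M,\mathsf M\Theta')=c(\Theta'N\Theta,\mathsf M,\mathsf M)$, the form $c$ vanishes on $\mathcal K^3$. By (9), $M$ is within $O(\delta^2)$ of $\mathcal K$. So (12) gives $\sigma\lesssim\delta^3$.

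*Step 5: $\sigma\gtrsim\delta^3$.* Call a family $\Theta$ of endomorphisms of the edge data spaces *exact* if, at each vertex, it preserves the space of data of solutions with $z=0$.

An exact family preserves every $U_f$. To see this, apply (8) at $z=0$ to the data of $\psi^a$ and $\Theta\psi^{a'}$, which solve the equations up to a relative error $O(\sigma)$. Summing over the half-tree gives $\Omega_f(\psi^a,\Theta\psi^{a'})=O(\delta)$. In the limit $\Omega_f(a,\Theta a')=0$, so $\Theta a'\in U_f$.

Now let $\Theta$ act as $h_f$ on the graph of $M_f$, for both orientations of every edge. The solutions at a vertex that enter through one edge and extend to $\ell^2$ solutions through the others span all solutions, with bounded coefficients. Hence, by (11), $\Theta$ satisfies the constant linear equations defining exactness up to $O(\sqrt\gamma)$. It is therefore within $O(\sqrt\gamma)$ of an exact family. That family preserves both $U_f$ and $U_{\bar f}$, which gives
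$$h_{\bar f}M_f-M_fh_f=O(\sqrt\gamma).$$

If $\sigma=o(\delta^3)$, then $\sqrt\gamma=o(\delta)$. By (10), $B=[\chi,\mathsf M]$ then commutes with $\mathsf M$. This gives $I=[B^{-1}\chi,\mathsf M]$, which is impossible because a commutator has trace zero.

Steps 4 and 5 leave only $\beta=\frac12$ and $\beta=\frac13$. ∎

The next lemma handles the interaction between blocks. It says that a tight pair that can be moved slightly can be moved by a full step of $\frac16$.

**Lemma 4.** *Fix bases, weights $x_k,y_l\in\frac16\mathbb Z$, and numbers $\epsilon_k,\epsilon_l'\in\{0,1\}$. If the pair with weights $x_k-q\epsilon_k$ and $y_l+q\epsilon'_l$ is tight for all small rational $q\ge0$, then it is tight for $q=\frac16$.*

*Proof.* Let $\Pi=\operatorname{diag}(\epsilon,\epsilon')$, and let $T$ correspond to $q=0$. Let $\mathcal P_t$ be the orthogonal projection onto $t^{\Pi/2}\{(T\xi,\xi)\}$. For $t=\varphi^{-q}$, the diagonal blocks of $\mathbb E\mathcal P_t$ are $p_X$ and $I-p_Y$ for the pair at $q$.

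Put $\theta(t)=\tau(\Pi\mathcal P_t)$ and $\zeta(t)=t\theta'(t)$. Differentiation gives
$$t\mathcal P_t'=\tfrac12\big(\mathcal P_t^\perp\Pi\mathcal P_t+\mathcal P_t\Pi\mathcal P_t^\perp\big),\qquad\zeta=\|\mathcal P_t^\perp\Pi\mathcal P_t\|_2^2,\qquad|t\zeta'|\le\zeta,\tag{13}$$
where $\|\cdot\|_2$ is the norm defined by $\tau$. For the last inequality, put $\Xi=\mathcal P_t\Pi\mathcal P_t$. Then $\zeta=\tau(\Xi-\Xi^2)$ and $t\zeta'=\tau((\Xi-\Xi^2)(I-2\Xi))$.

Suppose that the pair is tight on $[0,q_1]$. Lemma 2 at the two endpoints gives
$$\int_1^{\varphi^{-q_1}}\zeta(t)\,\frac{dt}t=O(\varphi).$$
The function $\zeta$ is semialgebraic in $(t,\varphi)$, so its number of intervals of monotonicity in $t$ is bounded independently of $\varphi$. If $\zeta(\varphi^{-q})\gtrsim\varphi$ held at more values of $q\in[0,q_1]$ than this bound, the integral would be $\gtrsim\varphi\log(1/\varphi)$. So for some $k\ge2$,
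$$\text{the pair at }q=\tfrac1{6k}\text{ is tight and }\zeta(\varphi^{-q})=o(\varphi).\tag{14}$$

Assume (14). By Lemma 2, $G_u\asymp\varphi\eta_u^{-1}$, so Lemma 1 applies with $\Gamma=q\mathbb Z$ at both $t=\varphi^{-q}$ and $2t$. By (13), $\zeta(t)\asymp\theta(2t)-\theta(t)$, and this difference has all its exponents in $q\mathbb Z$. Being $o(\varphi)$, it is $O(\varphi^{1+q})$.

For rational $q'\in(0,2q)$, (13) now gives
$$\zeta(\varphi^{-q'})\lesssim\varphi^{1+q-|q'-q|}=o(\varphi),\qquad\|\mathcal P_{\varphi^{-q'}}-\mathcal P_{\varphi^{-q}}\|_2=o(\sqrt\varphi).$$
For constant $\xi$ in $X$ or $Y$, the quantities $\xi^*p_X\xi$ and $\xi^*p_Y\xi$ are $\|\mathcal P_t\xi\|_2^2$ and $\|\mathcal P_t^\perp\xi\|_2^2$. So the pair at $q'$ is tight by Lemma 2.

If $k>2$, this proves (14) for $k-1$. On reaching $k=2$, we have tightness on $(0,\frac16)$. The equations defining tightness are continuous in $q$, so they also hold at $\frac16$. ∎

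**Theorem 1.** *Every finite $s(a,b)$ lies in $\frac16\mathbb Z$. Consequently $2/\alpha\in\frac16\mathbb Z$ for every network.*

*Proof.* Fix $b\ne0$ and a large integer $R$. Let $y^0$ be $0$ on the line $\mathbb Cb$ and $R$ elsewhere, and put $x^0=(y^0)^\sharp$. Then $x^0(a)=s(a,b)$ whenever the latter is finite. Consider the tight pairs with values in $\frac16\mathbb Z$ and $y\le y^0$.

Such a pair exists. Write $L$ in block upper triangular form with simple diagonal blocks, and let $s_j$ be the value given by Lemma 3 for block $j$. On that block, take weights $x=s_j-jR'$ and $y=jR'$, with $R'$ a large integer. The inequalities in (7) hold entry by entry. If the first nonzero block of $a$ is $j$, and $b'$ lies in block $j$, then $a^*L^{-1}b'=a_j^*L_j^{-1}b'$. So Lemma 3 gives equality for some $b'$. The same argument applies to the last nonzero block of a vector in $Y$. Finally, subtract a large integer from $y$ and add it to $x$.

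Every pair under consideration has $x\ge x^0$. Choose one with the smallest sum of the weights of $x$, and suppose that $x\ne x^0$. Put
$$x_q=\max(x-q,\,x^0)=\big(\min(y+q,\,y^0)\big)^\sharp,\qquad y_q=x_q^\sharp .$$
Applying $\sharp$ three times is the same as applying it once, so $(x_q,y_q)$ is tight. Also $y_q\le y^0$.

All the functions involved take finitely many values. Hence, for small $q$,
$$x_q(a)=x(a)-q\epsilon(a),\qquad y_q(b')=y(b')+q\epsilon'(b'),$$
where $\epsilon,\epsilon'$ take values in $\{0,1\}$ and do not depend on $q$. Choose bases adapted to the pairs at $0$ and at one small $q>0$. Since $x$ and $y$ take values in $\frac16\mathbb Z$, these affine formulas define weight functions in those bases throughout $[0,\frac16]$.

By Lemma 4 the resulting pair at $\frac16$ is tight. It still satisfies $y\le y^0$, because $\epsilon'(b')=1$ implies $y(b')<y^0(b')$, and both numbers lie in $\frac16\mathbb Z$. Its weight sum is smaller, which is a contradiction. Thus $x=x^0$.

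The statement about $\alpha$ follows by applying this to the entries of $\mathcal A^+$ in (6). ∎

## 4. Convergence Rate and Attainable Exponents

We return to the original network. Let $\rho(\sigma)$ be the spectral radius of the derivative of recursion (1) at its fixed point. This is the asymptotic factor by which an iteration reduces the error. The second half of the next proof is related to the use of ultracontractivity at spectral edges in [17].

**Theorem 2.** *We have $1-\rho(\sigma)\asymp\sigma^\kappa$ for a rational $\kappa$. If $\operatorname{supp}\mu$ is bounded away from zero, then $\alpha=2$ and $\kappa=0$. Otherwise*
$$\alpha/3\le\kappa\le2-\alpha .$$

*Proof.* Up to sign, the derivative of the update defined by (2) is the positive map
$$(\mathcal TB)_{u\to v}=G_{u\to v}\sum_{w\ne v}A_{uw}B_{w\to u}A_{wu}\,G_{u\to v}.$$
If $r$ is its spectral radius, then $\rho=r^2$.

Let $d_k$ be the sum of the squared Frobenius norms of the blocks of $\mathcal G$ at distance $k$ from a root, with one root above each node. A column $\psi$ of $\mathcal G$ satisfies $\psi_w=-\mathrm iG_{w\to u}A_{wu}\psi_u$ at each child $w$ of $u$. Expanding along paths gives
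$$d_k\lesssim\sigma^{-4}\|\mathcal T^{k-1}\|,\qquad\|\mathcal T^{k+1}\|\le C_\sigma d_k .$$
Hence $r=\limsup d_k^{1/k}$. Put $\Lambda=\Delta/\sigma^2\gtrsim1$.

*Lower bound on $1-r$.* Let $\psi^w$ be the restriction of $\psi$ to the subtree at $w$. Then $(H-\mathrm i\sigma)\psi^w$ is supported on $\{u,w\}$ and has norm $O(|\psi_u|+|\psi_w|)$. If $\Pi_0$ projects onto $\ker H$, it follows that
$$\|(I-\Pi_0)\psi^w\|^2\lesssim\Lambda\,(|\psi_u|^2+|\psi_w|^2).$$

Moreover, $\Pi_0\psi^w$ lies in the image under $\Pi_0$ of the functions supported on $\{u,w\}$. This finite-dimensional space does not depend on $\sigma$. Choose $\ell$ so that, for every edge, its unit vectors have norm at most $\frac12$ outside the ball of radius $\ell$ about $w$. Then $\|\Pi_0\psi^w\|$ is at most $\frac12\|\psi^w\|$ plus the norm of $\psi^w$ on that ball.

Put $t_k=\sum_{j\ge k}d_j$. Combining the two estimates and summing over all $w$ at depth $k+1$ gives
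$$t_{k+\ell+2}\le t_{k+1}\le C\Lambda\,(t_k-t_{k+\ell+2}).$$
Thus $1-r\gtrsim1/\Lambda$. Since $\rho$ is semialgebraic, $\kappa$ exists, and $0\le\kappa\le2-\alpha$. Together with (6), this settles the first case.

*Upper bound on $1-r$.* We have $\|\mathcal T\|\lesssim\sigma^{-2}$ and $1-r\gtrsim\sigma^2$. Cramer's rule and Cauchy's formula on the circle of radius $(1+r)/2$ give $d_k\le\sigma^{-C}\big(\frac{1+r}2\big)^k$ for small $\sigma$.

Haagerup's inequality [16] bounds the operator norm of an element supported on words of length $k$ by $k+1$ times its $\ell^2$ norm. The part of $\mathcal G$ at odd distances is $H(H^2+\sigma^2)^{-1}$, and $\sum_{k\text{ odd}}d_k\le2\Lambda$. Cut the sum at $k_0=C'\log(1/\sigma)/(1-r)$, with $C'$ large. Cauchy–Schwarz gives
$$\|H(H^2+\sigma^2)^{-1}\|\le\sum_{k\text{ odd}}(k+1)\sqrt{d_k}\lesssim k_0^{3/2}\sqrt\Lambda+1 .$$
For $\sigma\in\operatorname{supp}\mu$, the left side equals $1/(2\sigma)$. Along such a sequence $\sigma\downarrow0$, we get $(1-r)^3\lesssim\Delta\log^3(1/\sigma)$. Hence $3\kappa\ge\alpha$. ∎

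We can now give the complete list.

**Theorem 3.** *The possible exponents are exactly*
$$\alpha\in\{2\}\cup\{12/m:\ m=8,9,10,\dots\}.$$
*Each occurs in a real network with at most two sensors and with blocks of full column rank.*

*Proof.* Theorem 1 gives $\alpha=12/m$ for an integer $m$. Theorem 2 gives $\alpha=2$ or $\alpha\le\frac32$. A single scalar measurement has $\alpha=2$.

For the other values, write $s(T)=s$ when $\mathcal E(tT)\asymp t^{2/s}$. We use two examples.

- The spectral density of the $4$-regular tree vanishes like a square root at $2\sqrt3$ [18]. So the inverse of $2\sqrt3-g_1-g_1^{-1}-g_2-g_2^{-1}$ has $s=\frac43$.
- For $\sqrt2\,g_0+g_1+g_2$, system (2) reads $G_0^{-1}=\sigma+2G_1$ and $G_1^{-1}=\sigma+2G_0+G_1$. Thus $\sigma=G_1(\sigma+G_1)(\sigma+2G_1)$, and $\Delta=\sigma G_1/(1+G_1^2)\asymp\sigma^{4/3}$. So its inverse has $s=\frac32$.

If $\mathcal E(tT)=\varphi$, the $S$-transform of $T^*T$ at $-\varphi$ equals $t^2(1-\varphi)/\varphi\asymp\varphi^{s-1}$. The $S$-transform is multiplicative for free positive operators, including unbounded ones [19]. Hence $s-1$ is additive over products in disjoint sets of generators. Products of the two examples give $s=1+\frac j2+\frac k3$, which covers every $m/6$ with $m\ge8$.

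Adjoining identity blocks and multiplying by boundedly invertible matrices do not change the exponent. Higman's linearization uses only these operations, and turns each product into a real pencil $L=\sum_eA_e\otimes g_e$. If a nonzero vector is killed by all but one $A_e$, it gives a boundedly invertible diagonal block in a triangular form. Delete such blocks until none remains.

Now give node $e$ an unknown $\mathbf x_e\in\operatorname{ran}A_e$. The first sensor measures $\sum_e\mathbf x_e$. The second measures the projection of $(\mathbf x_e)_e$ onto the orthogonal complement of $\{(A_e\xi)_e:\xi\in X\}$. All blocks have full column rank because of the deletions. After the generators at the second sensor are absorbed into the variables, the operator $\mathcal A$ is equivalent to $\begin{pmatrix}L&*\\0&I\end{pmatrix}$. It therefore has the exponent of $L$. ∎

In terms of the network, there are two regimes. In one, BP reports the same order of improvement as exact inference, and its asymptotic rate stays bounded away from one. In the other, its excess variance is at least of order $\sigma^{3/2}$, and its relaxation time $1/(1-\rho)$ is at least of order $\Delta^{-1/3}$.

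The Novikov–Shubin invariant of a matrix over $\mathbb C[F]$ is the exponent of $\mu((0,t])$ as $t\downarrow0$. It is $\infty^+$ when this mass vanishes for small $t$ [6].

**Corollary 1.** *The Novikov–Shubin invariants of matrices over the complex group ring of a nonabelian free group are exactly $\infty^+$ and the numbers $12/m$ with $m\ge8$.*

*Proof.* Linearization turns any such matrix into the operator of a network with parallel edges, and our proofs allow complex coefficients. By Theorem 2, $\alpha=2$ corresponds to $\infty^+$. For $\alpha<2$, Karamata's Tauberian theorem applied to (6) gives $\mu((0,t])\asymp t^\alpha$. The examples transfer because every finitely generated free group embeds in every nonabelian one. ∎

## 5. Conclusion

We have determined the possible small-noise exponents of the total variance reported by Gaussian BP. They are $2$ and $12/m$ with $m\ge8$, and the information recursion slows down exactly when the exponent is not $2$. The list applies in particular to the networks of [1]. Our examples use at most two sensors, and we have not determined which values remain when every node must also carry its own sensor with blocks of full column rank.

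## References

[1] J. Du, S. Ma, Y.-C. Wu, S. Kar, J. M. F. Moura, "Convergence analysis of the information matrix in Gaussian belief propagation," arXiv:1704.03969.

[2] J. Du, S. Ma, Y.-C. Wu, S. Kar, J. M. F. Moura, "Convergence analysis of distributed inference with vector-valued Gaussian belief propagation," arXiv:1611.02010.

[3] Y. Weiss, W. T. Freeman, "Correctness of belief propagation in Gaussian graphical models of arbitrary topology," *Neural Computation*, 2001.

[4] D. Malioutov, J. Johnson, A. Willsky, "Walk-sums and belief propagation in Gaussian graphical models," *JMLR*, 2006.

[5] Y. Watanabe, "Gaussian belief propagation and periodic Jacobi matrices on trees: spectral curve, antibound poles, and fixed points," arXiv:2611.29381.

[6] W. Lück, *$L^2$-Invariants: Theory and Applications to Geometry and K-Theory*, Springer, 2002.

[7] R. Sauer, "Power series over the group ring of a free group and applications to Novikov–Shubin invariants," in *High-Dimensional Manifold Topology*, 2003.

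[8] D. Shlyakhtenko, P. Skoufranis, "Freely independent random variables with non-atomic distributions," arXiv:1305.1920.

[9] J. Alt, L. Erdős, T. Krüger, "The Dyson equation with linear self-energy: spectral bands, edges and cusps," *Doc. Math.*, 2020.

[10] T. Krüger, D. Renfrew, "Singularity degree of structured random matrices," arXiv preprint, 2021.

[11] V. Kargin, "An algebraic characterization of non-singular matrix semicircles," arXiv:2604.23089; "Binary matrix semicircles and the poles of inverse matrix pencils," arXiv:2607.26222, and the references there.

[12] J. W. Helton, R. Rashid Far, R. Speicher, "Operator-valued semicircular elements: solving a quadratic matrix equation with positivity constraints," *IMRN*, 2007.

[13] P. Linnell, "Division rings and group von Neumann algebras," *Forum Math.*, 1993.

[14] T. Mai, R. Speicher, S. Yin, "The free field: realization via unbounded operators and Atiyah property," *J. Funct. Anal.*, 2023.

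[15] T. Fack, H. Kosaki, "Generalized $s$-numbers of $\tau$-measurable operators," *Pacific J. Math.*, 1986.

[16] U. Haagerup, "An example of a non nuclear $C^*$-algebra, which has the metric approximation property," *Invent. Math.*, 1979.

[17] A. Bandeira, G. Cipolloni, D. Schröder, R. van Handel, "Matrix concentration inequalities and free probability II," arXiv preprint, 2024.

[18] H. Kesten, "Symmetric random walks on groups," *Trans. AMS*, 1959.

[19] H. Bercovici, D. Voiculescu, "Free convolution of measures with unbounded support," *Indiana Univ. Math. J.*, 1993.
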